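# Copies from queries: every low-rank state learner can be made Heisenberg-limited

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a unitary preparing a purification of a state, together with its inverse, can produce many more copies of the state than the number of times it is called. For a $d$-dimensional state of rank $r$, producing $n$ copies takes $\widetilde\Theta(\min\{n,\sqrt{drn}\})$ queries.

Our construction also turns learners that use copies into Heisenberg-limited learners, as black boxes and with no dependence on the dimension. Any class of pure states that can be learned from $K/\varepsilon^2$ copies can be learned with $O(K/\varepsilon)$ queries. We prove a converse for each individual class, so the sample complexity of a class of pure states determines its query complexity up to logarithmic factors.

Any class of rank-$r$ states that can be learned in Bures distance from $K/\varepsilon^2$ copies can be learned with $\widetilde O((K\sqrt r+r\sqrt K)/\varepsilon)$ queries. The factor $r$ is necessary: a class with $K=O(\log^2 r)$ requires $\widetilde\Omega(r/\varepsilon)$ queries.

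## 1 Introduction

Most algorithms for learning a quantum state take copies of it as input. They typically need $K/\varepsilon^2$ copies, where $K$ measures the complexity of the class containing the state. When the state is the output of a circuit, we can also run that circuit backwards. Van Apeldoorn, Cornelissen, Gilyén and Nannicini [ACGN23] showed that this access brings the error dependence of full tomography down to the Heisenberg scaling $1/\varepsilon$. Their algorithms are built around gradient estimation and are specific to tomography.

Their results suggest something more general. In their table for pure states, wherever the sampling model needs $n$ copies, the unitary model needs $\min\{n,\sqrt{dn}\}$ queries, up to logarithms. We explain this pattern by using the queries to manufacture the copies themselves, and we extend it to mixed states and to arbitrary classes of states. An existing learner can then be run on the manufactured copies without modification.

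**Related work.** In [ACGN23], pure states are learned with $\widetilde\Theta(d/\varepsilon)$ queries, and rank-$r$ states are learned in trace norm with $\widetilde O(dr/\varepsilon)$ queries. Heisenberg scaling can also be obtained by amplifying and then learning the error of the current estimate, both for pure states (see [CGW24]) and for unitaries [HKOT23]. The amplified error generally lies outside the original class, so this does not use a learner for that class as a black box. In the opposite direction, Tang, Wright and Zhandry [TWZ25] simulate $T$ queries with $O(T^2)$ copies.

Without an oracle, cloning $k$ extra copies to constant fidelity requires $\Theta(kdr)$ copies [FGSS26, JSO26]. Hamoudi [Ham22] prepares $n\le d$ copies of a pure state with $\Theta(\sqrt{dn})$ queries to its amplitudes. The closest work is that of Hao, Li, Liu and Zhan [HLLZ26], who generate $n$ copies of an unstructured pure state with $O(\sqrt{dn})$ reflections. They repeatedly double the number of copies by estimating the state and then amplifying each new copy. We use the same alternation between estimating and preparing, and we do not claim the rank-one formula as new. Our results concern arbitrary classes, and mixed states with arbitrary purifications.

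**Our results.** Write $S_{\mathcal C}(\varepsilon)$ and $Q_{\mathcal C}(\varepsilon)$ for the numbers of copies and queries needed to learn a class $\mathcal C$ to Bures distance $\varepsilon$. For pure states, this distance is within a factor $\sqrt2$ of the trace distance. Put
$$R_{\mathcal C}(\varepsilon)=\sup_{\varepsilon\le\delta\le1}\Big(\delta\,S_{\mathcal C}(\delta)+\sqrt{S_{\mathcal C}(\delta)}\Big).$$

**Theorem 4, 12.** *(Informal) A class of pure states that is learnable from $K/\varepsilon^2$ copies is learnable with $O(K/\varepsilon)$ queries. For every class of pure states,*
$$\Omega\big(R_{\mathcal C}(16\varepsilon)/\log d\big)\le Q_{\mathcal C}(\varepsilon)\le O\big(R_{\mathcal C}(\varepsilon/2)\log^2(1/\varepsilon)\big).$$

This conversion also preserves polynomial running time.

The pure-state algorithm uses the oracle to check candidate copies. For a mixed state this is impossible, because the oracle only recognizes its own unknown purification. Our main technical result gets around this.

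**Theorem 8.** *(Informal) Given a rank-$r$ estimate within Bures distance $\delta$ of a rank-$r$ state $\rho$, we can prepare $\rho^{\otimes n}$ with $\widetilde O(n\delta\sqrt r+r\sqrt n)$ queries.*

Neither $d$ nor the size of the purifying register appears in this bound. It has the following two consequences, each accompanied by a lower bound.

**Theorem 9, 14.** *(Informal) A class of rank-$r$ states that is learnable from $K/\varepsilon^2$ copies is learnable with $\widetilde O((K\sqrt r+r\sqrt K)/\varepsilon)$ queries. The linear dependence on $r$ cannot be improved.*

**Theorem 10, 13.** *(Informal) Preparing $n$ copies of an arbitrary rank-$r$ state takes $\widetilde\Theta(\min\{n,\sqrt{drn}\})$ queries.*

| Task | Copies | Queries |
|---|---|---|
| Learning any class of pure states | $K/\varepsilon^2$ | $K/\varepsilon$ |
| Learning the output of a $G$-gate circuit | $G/\varepsilon^2$ [ZLK+24] | $G/\varepsilon$ |
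| Learning any class of rank-$r$ states | $K/\varepsilon^2$ | $(K\sqrt r+r\sqrt K)/\varepsilon$ |
| Any task on a rank-$r$ state | $n$ | $\min\{n,\sqrt{drn}\}$ |

*Table 1: Query upper bounds obtained from sample upper bounds, up to logarithmic factors.*

As a by-product, the proof of Theorem 13 gives the $\Omega(dr/\varepsilon)$ trace-norm lower bound conjectured in [ACGN23].

## 2 Preliminaries

### 2.1 Notation and computational model

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for Schatten norms. A matrix $A$ is identified with the vector $|A\rangle=\sum_{ij}A_{ij}|i\rangle|j\rangle$.

A query is a possibly controlled use of $U$ or $U^\dagger$, where $U|0\rangle=|A\rangle$ and $AA^\dagger=\rho\in\mathbb C^{d\times d}$, with $d\ge2$. Algorithms must work for every such $U$, with a purifying register of any size. Known unitaries are free. Preparing a state with error $\eta\le1/3$ refers to trace distance. The notation $\widetilde O$ hides powers of logarithms of $n$, $K$, $1/\varepsilon$ and $1/\eta$, but not of $d$.

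The Bures distance is
$$d_B(\rho,\sigma)=\min\{\|A-B\|_2: AA^\dagger=\rho,\ BB^\dagger=\sigma\}.$$
It is at least the trace distance and at most $\sqrt2$. The complexities $S_{\mathcal C}$ and $Q_{\mathcal C}$ refer to producing a classical description with success probability $2/3$.

We boost learners in the usual way. Run a learner of accuracy $\delta/2$ a total of $O(\log(1/\eta))$ times, and return a member of $\mathcal C$ within $\delta/2$ of a majority of the outputs. With probability $1-\eta$, it is within $\delta$ of the true state.

We often use that a binomial or Poisson variable of mean $u$ is at least $k\ge6u$ with probability at most $2^{-k}$.

### 2.2 Block-encodings

A unitary block-encodes $X$ if $X$ is its top-left block. Block-encodings can be multiplied and added at a constant cost in normalization and additional ancillas.

**Lemma 1** ([GSLW19]). *The following can be done up to operator-norm error $\xi$, with absolute constants $c,c'$.*

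1. *If $V|0\rangle=|0\rangle|u\rangle+|1\rangle|u'\rangle$, $\gamma\ge1$ and $\gamma\|u\|\le1/2$, implement a unitary preparing a state $\gamma|0\rangle|u\rangle+|1\rangle|u''\rangle$, with $O(\gamma\log(\gamma/\xi))$ uses of $V$ and $V^\dagger$.*
2. *Implement $e^{itG}$ with $O(t+\log(1/\xi))$ uses of a block-encoding of a Hermitian $G$.*
3. *For Hermitian $X$ with $\|X\|\le1/2$, block-encode $X/c$ using controlled $e^{\pm iX}$, and block-encode $(I+X)^{-1/2}/c'$ using a block-encoding of $X/c$. Each takes $O(\log(1/\xi))$ uses and $O(1)$ additional qubits.*

### 2.3 Learning from copies

**Lemma 2.**

1. [HKP20] *The expectations of $m$ rank-one projectors can all be estimated to error $\gamma$, with probability $1-\eta$, from $O(\log(m/\eta)/\gamma^2)$ copies.*
2. [HW12] *Each of $M\ge2$ known states with pairwise Bures distances at least $\gamma$ can be identified with probability $0.99$ from $O(\log M/\gamma^2)$ copies.*
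3. [TWZ25] *There is a channel that maps $\rho^{\otimes m}$, for every $\rho$ of rank at most $r$, to $m$ copies of one uniformly random purification of $\rho$ in $\mathbb C^d\otimes\mathbb C^r$.*
4. [Hay98] *There is a measurement on $|\psi\rangle^{\otimes m}$ whose outcome $\phi$ has density proportional to $|\langle\phi|\psi\rangle|^{2m}$ with respect to Haar measure.*

## 3 Pure-state learning using search

Among $n$ copies of a $\delta$-accurate estimate, only about $n\delta^2$ would fail a test for being the true state. We locate those by quantum search, without testing the others individually. The search schedule comes from [BCWZ99].

**Lemma 3.** *Given a pure state $\phi$ within Bures distance $\delta$ of the unknown pure state $\psi$, we can prepare $\psi^{\otimes n}$ with error $\eta$ using $O(n\delta+\sqrt{n\log(1/\eta)})$ queries.*

*Proof.* Let $k=\lceil12n\delta^2+2\log(1/\eta)\rceil$. We show that $O(\sqrt{nk})$ queries suffice. If $k\ge n$, prepare the copies directly. Otherwise prepare $n+k$ registers in the state $\phi$.

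Let $x\in\{0,1\}^{n+k}$ label the joint eigenspaces of the projectors $I-|\psi\rangle\langle\psi|$ on these registers. Call register $a$ marked if $x_a=1$. Since $U|0\rangle=|\psi\rangle|g\rangle$ for some $g$, one query gives us a copy of $g$.

To query $x_a$ coherently, swap register $a$ next to $g$ and apply $U^\dagger$. Flip a bit unless the result is $|0\rangle$, then apply $U$ and swap back. This takes two queries and leaves $g$ unchanged.

For $t=k,\dots,1$, run exact search for $t$ marked items [BHMT02] on the remaining $n+t$ registers, and discard the register it returns. The total cost is $\sum_tO(\sqrt{n/t})=O(\sqrt{nk})$.

Suppose at most $t$ marked registers remain before round $t$. If there are exactly $t$, one of them is discarded. In either case at most $t-1$ remain afterwards. Hence no marked register survives when $|x|\le k$.

The whole algorithm commutes with measuring $x$, and so does the test that all surviving registers equal $\psi$. We may therefore treat $|x|$ as binomial with mean at most $2n\delta^2\le k/6$. The test passes with probability at least $1-2^{-k}\ge1-\eta^2$, which gives trace distance at most $\eta$. ∎

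**Theorem 4.** *Let $\mathcal C$ be a class of pure states and $\varepsilon\le1/2$. Then $Q_{\mathcal C}(\varepsilon)=O(R_{\mathcal C}(\varepsilon/2)\log^2(1/\varepsilon))$. If $K\ge1$ and $S_{\mathcal C}(\delta)\le K/\delta^2$ for all $\delta\in[\varepsilon/2,1]$, then $Q_{\mathcal C}(\varepsilon)=O(K/\varepsilon)$.*

*Proof.* Put $\delta_j=2^j\varepsilon$ and $\eta_j=2^{-j}/12$. Let $J$ be the least index with $\delta_J\ge\sqrt2$, so that any member of $\mathcal C$ is a $\delta_J$-accurate estimate.

For $j=J-1,\dots,0$, use the current estimate and Lemma 3 to prepare
$$n_j=O\big((j+1)S_{\mathcal C}(\delta_j/2)\big)$$
copies with error $\eta_j$. Run the boosted learner on them to obtain a $\delta_j$-accurate estimate in $\mathcal C$, except with probability $\eta_j$.

The total failure probability is at most $\sum_j2\eta_j\le1/3$. The number of queries is
$$O\Big(\sum_{j<J}(j+1)\Big(\delta_jS_{\mathcal C}(\delta_j/2)+\sqrt{S_{\mathcal C}(\delta_j/2)}\Big)\Big),$$
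and both claims follow. ∎

If the learner runs in polynomial time and outputs a circuit for its pure estimate, the resulting algorithm also runs in polynomial time. Lemma 3 does not need the estimate to lie in $\mathcal C$. So, at a constant loss in accuracy, we can boost by comparing the learner's outputs with swap tests.

## 4 Intermezzo: evolving many registers with one probe

A swap with an unknown state lets that state act as a Hamiltonian [LMR14, LC19]. We show how to apply this evolution to $N$ registers at about $\sqrt N$ times the cost of applying it to one. As in the super-replication of unitaries [DSS15, CYH15], we truncate a collective generator to its typical range.

Let $V$ prepare a *probe* state $\chi$ on a flag qubit, a copy of $\mathbb C^d$ and further registers. Let $\omega$ be the subnormalized reduced matrix on $\mathbb C^d$ of its flag-$0$ part. We are given a matrix $\omega_0\succeq0$ with $\operatorname{Tr}\omega_0\le2$, and a Hermitian $Z$ on $\mathbb C^a$ with $\|Z\|\le1$.

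**Lemma 5.** *Consider $N$ independent registers $\mathbb C^d\otimes\mathbb C^a$, each in the state $\tau$. Let $\tau(s)$ be the result of applying $\exp(is(\omega-\omega_0)\otimes Z)$ to $\tau$. Suppose we know a Hermitian $\tau_0$ and a number $\beta$ with*
$$N\|\tau(s)-\tau_0\|\le\beta\qquad(0\le s\le t).$$
*Then all $N$ registers can be evolved for time $t$, with total error $\xi$, using $V$ and $V^\dagger$*
$$O\big(1+t(a\beta+\sqrt N)\big)$$
*times, up to a factor logarithmic in $t,a,\beta,N,1/\xi$.*

*Proof.* On the probe and one register define
$$h=\big(|0\rangle\langle0|_{\rm flag}\otimes\mathrm{SWAP}-I\otimes\omega_0\big)\otimes Z,$$
where SWAP exchanges the two copies of $\mathbb C^d$. Then $\|h\|\le3$ and $\langle\chi|h|\chi\rangle=(\omega-\omega_0)\otimes Z$.

For a Hermitian $\Delta$ on the register, define the probe operator
$$\Phi(\Delta)=\operatorname{Tr}_{\rm reg}[h(I\otimes\Delta)]=|0\rangle\langle0|\otimes\operatorname{Tr}_{\mathbb C^a}[(I\otimes Z)\Delta]-\operatorname{Tr}[(\omega_0\otimes Z)\Delta]\,I.$$
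It satisfies $\|\Phi(\Delta)\|\le3a\|\Delta\|$.

Let $h_i$ act on the probe and register $i$. The operator $H=\sum_ih_i-N\Phi(\tau_0)$ is known. Up to a scalar, $G=\langle\chi|H|\chi\rangle$ generates the evolution we want.

Fix $s$, purify each register, and let $\Psi=\chi\otimes|\tau(s)\rangle^{\otimes N}$. Write
$$H=N\Phi(\tau(s)-\tau_0)+\sum_ik_i,\qquad k_i=h_i-\Phi(\tau(s)).$$
The first term has norm at most $3a\beta$, and $\|k_i\|\le6$. The partial expectation of $k_i$ over register $i$ is the zero operator on the probe. Thus, in the expansion of $\langle\Psi|H^{2q}|\Psi\rangle$, a word vanishes if some $k_i$ occurs in it exactly once.

A surviving sequence of $\ell\le2q$ indices uses at most $\ell/2$ distinct values, so there are at most $N^{\ell/2}q^\ell$ such sequences. By the binomial theorem,
$$\langle\Psi|H^{2q}|\Psi\rangle\le\Lambda^{2q},\qquad\Lambda=3a\beta+6q\sqrt N.$$
The truncation $\widetilde H=H\,\mathbf 1(|H|\le2\Lambda)$ therefore satisfies $\|(H-\widetilde H)\Psi\|\le2\Lambda2^{-q}$.

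Let $\widetilde G=\langle\chi|\widetilde H|\chi\rangle$. By Duhamel's formula along the ideal evolution, $e^{it\widetilde G}$ and $e^{itG}$ differ on our input by at most $2t\Lambda2^{-q}$. A logarithmic $q$ makes this at most $\xi/2$.

Finally, conjugating a known block-encoding of $\widetilde H/(2\Lambda)$ by $V$ gives a block-encoding of $\widetilde G/(2\Lambda)$. Apply Lemma 1(2). ∎

## 5 Mixed-state replication and learning

Let $\rho$ have rank at most $r$. Call $\sigma\succeq0$ a *$\delta$-guide* for $\rho$ if it has rank at most $r$, trace at most $2$, and there are factorizations
$$\rho=AA^\dagger,\qquad\sigma=BB^\dagger,\qquad\|A-B\|\le\delta.$$
This uses the operator norm, so any state of rank at most $r$ within Bures distance $\delta$ is a $\delta$-guide. Let $P$ project onto the support of $\sigma$.

### 5.1 Splitting the state into scales

We write $\rho$ as a mixture. All but one of its components can be made from the known state $P/\operatorname{Tr}P$. The remaining component has small weight.

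For $\mu>0$, with the inverse taken on the range of $P$, define
$$E_\mu=\mu\big(P(\rho+\mu I)P\big)^{-1},\qquad L_\mu=\rho E_\mu/\mu,\qquad\rho_\mu=(I-L_\mu)\rho(I-L_\mu)^\dagger.$$

**Lemma 6.** *We have $\rho_\mu\preceq\rho$, $\operatorname{Tr}(\rho-\rho_\mu)\le2/\mu$, and*
$$\rho_{2\mu}-\rho_\mu=\tfrac\mu2\,L_\mu E_{2\mu}L_\mu^\dagger+2\mu\,L_{2\mu}E_\mu L_{2\mu}^\dagger.$$

*Proof.* Let $G=A^\dagger PA$, so $0\preceq G\preceq I$. The singular value decomposition of $PA$ gives $L_\mu A=AG(\mu+G)^{-1}$ and
$$\rho_\mu=A\frac{\mu^2}{(\mu+G)^2}A^\dagger,\qquad L_\mu E_\nu L_\mu^\dagger=A\frac{\nu G}{(\mu+G)^2(\nu+G)}A^\dagger.$$
The first two claims follow from $0\le1-\mu^2/(\mu+x)^2\le2x/\mu$. The third is the identity
$$\frac{4\mu^2}{(2\mu+x)^2}-\frac{\mu^2}{(\mu+x)^2}=\frac{\mu^2x}{(\mu+x)^2(2\mu+x)}+\frac{2\mu^2x}{(2\mu+x)^2(\mu+x)}.\qquad∎$$

Next we use the guide as a preconditioner. For $\mu\ge\mu_0:=36\delta^2$, put
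$$D_\mu=(I+\sigma/\mu)^{-1/2},\qquad X_\mu=D_\mu(\rho-\sigma)D_\mu/\mu.$$
Since $\|D_\mu\|\le1$ and $\|D_\mu B\|\le\sqrt\mu$, expanding $A=B+(A-B)$ gives
$$\|X_\mu\|\le3\delta/\sqrt\mu\le\tfrac12,\qquad\|D_\mu\rho D_\mu\|\le2\mu,\qquad\|D_\mu\sigma D_\mu\|\le\mu.\tag{1}$$

Let $Y_\mu=P(I+PX_\mu P)^{-1}P$. The matrix $D_\mu$ commutes with $P$ and is the identity on the range of $P^\perp=I-P$. Also $P(\rho+\mu I)P=\mu D_\mu^{-1}(P+PX_\mu P)D_\mu^{-1}$. Dropping the subscript $\mu$, we obtain
$$E=DYD,\qquad L=P-DYD+P^\perp XYD,\qquad(I-L)D^{-1}=P^\perp+DY-P^\perp XY.\tag{2}$$

Define
$$F_*=(I-L_{\mu_0})D_{\mu_0}^{-1},\qquad F_\mu=L_\mu D_{2\mu}Y_{2\mu}^{1/2},\qquad F'_\mu=L_{2\mu}D_\mu Y_\mu^{1/2}.$$
With $\mu_j=2^j\mu_0$, Lemma 6 telescopes to
$$\rho_{\mu_J}=F_*\big(D_{\mu_0}\rho D_{\mu_0}\big)F_*^\dagger+\sum_{\mu\in\{\mu_0,\dots,\mu_{J-1}\}}\Big(\tfrac\mu2F_\mu PF_\mu^\dagger+2\mu F'_\mu PF_\mu'^\dagger\Big).\tag{3}$$

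A *short circuit at scale $\mu$* acts on $\mathbb C^d$ and $O(1)$ ancilla qubits. It consists of known unitaries and $\operatorname{polylog}(1/\xi)$ gates $\exp(iX_\nu\otimes Z)$. Here $\nu\in\{\mu,2\mu\}$, and $Z$ is a known Hermitian contraction on the ancillas.

**Lemma 7.** *For an absolute constant $c$, the operators $F_\mu/c$ and $F'_\mu/c$ are block-encoded to error $\xi$ by short circuits at scale $\mu$. The same holds for $F_*/c$ at scale $\mu_0$.*

*Proof.* Controlled $e^{\pm iX_\nu}$ is an allowed gate. By (1) and Lemma 1(3), we can block-encode constant multiples of $X_\nu$, of $PX_\nu P$, and hence of $Y_\nu^{1/2}$. By (2), each of the three operators is a bounded number of sums and products of these and of known contractions. ∎

### 5.2 Copies from an estimate

**Theorem 8.** *Given a $\delta$-guide for a state $\rho$ of rank at most $r$, we can prepare $\rho^{\otimes n}$ with error $\eta$ using*
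$$O\big((n\delta\sqrt r+r\sqrt n)\operatorname{polylog}(n/\eta)\big)$$
*queries.*

*Proof.* Increasing $\delta$ to at least $\sqrt{r/n}$ does not change the bound, and ensures $n\mu_0\ge1$. We may also assume $8r\mu_0\le1$, since otherwise $n$ direct preparations are within the bound.

Let $J=O(\log(n/\eta))$ be the least index with $\mu_J\ge8n/\eta$. By Lemma 6, $\rho'=\rho_{\mu_J}/\operatorname{Tr}\rho_{\mu_J}$ is within trace distance $\eta/(4n)$ of $\rho$. We will prepare $\rho'^{\otimes n}$.

The algorithm makes $\operatorname{poly}(n/\eta)$ subroutine calls. We run each with error $\xi$ equal to a sufficiently large power of $\eta/n$, so that their errors sum to at most $\eta/4$.

*Step 1: the probes.* Let $w=w_\mu=\min\{1,8r\mu\}$. Apply $U$ and then a block-encoding of $D_\mu$. If $w<1$, the flagged part has squared norm at most $2r\mu=w/4$ by (1), and we amplify it by $w^{-1/2}$ using Lemma 1(1). In both cases, $\widetilde O(w^{-1/2})$ queries give a probe with
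$$\omega=D_\mu\rho D_\mu/w.$$
Take $\omega_0=D_\mu\sigma D_\mu/w$, which has trace at most $2$. Then $X_\mu=(w/\mu)(\omega-\omega_0)$.

We run a short circuit on $N$ registers by applying Lemma 5 to each of its unknown gates, with $a=O(1)$. Since $w\ge1/n$, the number of queries is
$$\widetilde O\Big(w^{-1/2}\big(1+\tfrac w\mu(\beta+\sqrt N)\big)\Big)=\widetilde O\Big(\sqrt n+\sqrt{r/\mu}\,\big(\beta+\sqrt N\big)\Big).$$
This is within the claimed bound provided that
$$N=\widetilde O(nr\mu),\qquad\beta=\widetilde O(n\delta\sqrt\mu).\tag{4}$$

Choose $\lambda=O(n+\log(1/\eta))$ so that a Poisson variable of mean $\lambda/2$ is at least $n$ with probability $1-\eta/4$. For each summand $\pi$ in (3), we will produce an independent $\mathrm{Poisson}(\lambda\operatorname{Tr}\pi)$ number of copies of $\pi/\operatorname{Tr}\pi$. Whenever we draw a Poisson variable of mean $u$, we abort if it exceeds $6u+\log(1/\xi)$.

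*Step 2: the summands $\alpha FPF^\dagger$, with $\alpha\in\{\mu/2,2\mu\}$.* Let $r'=\operatorname{Tr}P$, and prepare $N\sim\mathrm{Poisson}(\lambda c^2\alpha r')$ registers in the state $P/r'$. Run the circuit of Lemma 7 on all of them, and keep those whose ancillas are measured to be zero. The unnormalized output of one trial is $FPF^\dagger/(c^2r')$, so the kept registers have the required distribution.

To check (4), note that $N=\widetilde O(n\mu r')$. Let $W$ be an initial part of the circuit, possibly ending in the middle of a gate. Let $W_0$ be the same part with all unknown gates removed. By (1), $\|W-W_0\|=\widetilde O(\delta/\sqrt\mu)$.

Take $\tau_0$ to be the state produced by $W_0$. It is known, and it is constant during each unknown gate. The input state has operator norm $1/r'$, so
$$N\|\tau(s)-\tau_0\|\le2N\|W-W_0\|/r'=\widetilde O(n\delta\sqrt\mu).$$

*Step 3: the first summand.* Work at scale $\mu_0$ and put $\kappa=D_{\mu_0}\rho D_{\mu_0}$. Prepare $\mathrm{Poisson}(\lambda c^2w)$ probes, at a cost of $\widetilde O(n\sqrt w)=\widetilde O(n\delta\sqrt r)$ queries. Measure their flags.

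This leaves $N\sim\mathrm{Poisson}(\lambda c^2\operatorname{Tr}\kappa)$ registers in the state $\tau=\kappa/\operatorname{Tr}\kappa$, with $N=\widetilde O(nr\mu_0)$. Run the circuit for $F_*/c$ on them and keep the successes as before.

Here we take $\tau_0=0$. Unitaries preserve $\|\tau\|$. So by (1), except with probability $\xi$,
$$N\|\tau(s)\|\le6\lambda c^2\|\kappa\|+\log(1/\xi)=\widetilde O(n\mu_0)=\widetilde O(n\delta\sqrt{\mu_0}).$$
Thus (4) holds again.

*Step 4: mixing.* Randomly permute all kept registers and forget which summand each came from. Their number is Poisson with mean $\lambda\operatorname{Tr}\rho_{\mu_J}\ge\lambda/2$. Conditioned on this number, their labels are independent, with probabilities proportional to the traces of the summands. By (3), the registers are independent copies of $\rho'$. Output the first $n$.

There are $2J+1$ summands, so the total cost is as claimed. ∎

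### 5.3 Arbitrary classes and arbitrary states

**Theorem 9.** *Let $\mathcal C$ be a class of states of rank at most $r$, and let $\varepsilon\le1/2$ and $K\ge1$. If $S_{\mathcal C}(\delta)\le K/\delta^2$ for all $\delta\in[\varepsilon/2,1]$, then*
$$Q_{\mathcal C}(\varepsilon)=O\Big(\frac{K\sqrt r+r\sqrt K}{\varepsilon}\operatorname{polylog}\frac K\varepsilon\Big).$$

*Proof.* Follow the proof of Theorem 4, with Theorem 8 in place of Lemma 3. Stage $j$ has a $2\delta_j$-guide and needs $\widetilde O(K/\delta_j^2)$ copies. It therefore costs $\widetilde O((K\sqrt r+r\sqrt K)/\delta_j)$ queries. Sum over $j$. ∎

For unstructured states we can do better, because the error of optimal tomography is small in operator norm. The estimator below is the purification-based one of [PSTW25, MB25], rescaled.

**Theorem 10.** *For any state $\rho$ of rank at most $r\le d$, we can prepare $\rho^{\otimes n}$ with error $\eta$ using $\widetilde O(\min\{n,\sqrt{drn}\})$ queries.*

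*Proof.* Let $\ell$ be a large enough multiple of $\log(n/\eta)$. Suppose we hold $m\ge m_0=dr+C\ell$ copies, for a large constant $C$. Apply Lemma 2(3) to get copies of some purification $|A\rangle\in\mathbb C^{dr}$, and measure them as in Lemma 2(4).

A Haar-random vector is a normalized complex Gaussian vector. Reweighting by the $2m$-th power of the modulus of its component along $A$ shows that, up to a phase, the outcome is
$$\phi=\frac{\sqrt\gamma\,A+g}{\sqrt{\gamma+\|g\|_2^2}}.$$
Here $\gamma\sim\mathrm{Gamma}(m+1)$, and $g$ is an independent standard complex Gaussian $d\times r$ matrix projected orthogonally to $A$. In particular, $\gamma+\|g\|_2^2\sim\mathrm{Gamma}(m+dr)$.

By Gaussian concentration, with probability $1-e^{-\ell}$,
$$\sqrt\gamma=\sqrt{m+1}\pm O(\sqrt\ell),\qquad\sqrt{\gamma+\|g\|_2^2}=\sqrt{m+dr}\pm O(\sqrt\ell),\qquad\|g\|=O(\sqrt{d+\ell}).$$
So $B=\sqrt{(m+dr)/(m+1)}\,\phi$ satisfies $\|A-B\|=O(\sqrt{(d+\ell)/m})$ and $\|B\|_2^2\le2$.

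With the guide $BB^\dagger$, Theorem 8 produces $2m$ copies using $\widetilde O(\sqrt{drm})$ queries. Start from $m_0$ directly prepared copies and double until reaching $n$. If $n\le m_0$, prepare all copies directly. ∎

## 6 Lower bounds

For a unit vector $A\in\mathbb C^m$ we use the oracle
$$U_A=I-(e-A)(e-A)^\dagger.$$
Here $e$ is the initial state, made orthogonal to $\mathbb C^m$ by a flag qubit in the purifying register. Then $U_Ae=A$, $U_A=U_A^\dagger$, and $\|U_A-U_B\|\le3\|A-B\|_2$. A controlled query has the same form, once the control qubit is absorbed into $e$ and $A$.

### 6.1 Counting nearby states

The next lemma adapts the dimension-counting arguments of [FGGS99, HKOT23].

**Lemma 11.** *Let $A_1,\dots,A_M\in\mathbb C^m$, with $M\ge2$, be unit vectors within distance $\delta$ of a unit vector $A_0$. Suppose $T$ queries identify each of them with probability $0.6$. Then $\delta T=\Omega(1)$ and $\log M=O(\delta T\log(2m))$. If $\log M=\Omega(m)$, then $\delta T=\Omega(m)$.*

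*Proof.* Any two final states differ by at most $6\delta T$, which gives the first claim.

Write each query as $U_{A_0}+(U_{A_x}-U_{A_0})$ and expand the final state. The terms containing $j$ differences have total norm at most $\binom Tj(3\delta)^j$. This is at most $2^{-j}$ for $j>k:=\lceil17\delta T\rceil+4$. Dropping these terms changes the state by at most $1/16$.

The truncated state is a polynomial of degree at most $2k$ in the $2m$ real coordinates of $A_x$. So all truncated states lie in a common subspace of dimension at most $\binom{2m+2k}{2k}$. Let $\Pi$ be its projector.

The measurement operator $M_x$ for outcome $x$ satisfies
$$\operatorname{Tr}(M_x\Pi)\ge\Big(\frac{\sqrt{0.6}-1/16}{17/16}\Big)^2\ge\frac13.$$
Summing over $x$ gives $M\le3\binom{2m+2k}{2k}$. Hence $\log M=O(k\log(2+m/k))$. As $k=O(\delta T)$, the other claims follow. ∎

### 6.2 Lower bound for every class of pure states

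We turn a query algorithm into a sampling algorithm, using local nets in the manner of Le Cam and Birgé. The selection step is as in [ZLK+24].

**Theorem 12.** *For every class $\mathcal C$ of pure states and $\varepsilon\le1/16$, we have $R_{\mathcal C}(16\varepsilon)=O(Q_{\mathcal C}(\varepsilon)\log d)$.*

*Proof.* Let $Q=Q_{\mathcal C}(\varepsilon)$ and $\delta\ge16\varepsilon$. Suppose we know $\phi\in\mathcal C$ within $2\delta$ of the true state $\psi$. We show how to halve this error using copies.

Let $\mathcal N$ be a maximal set of members of $\mathcal C$ within $2\delta$ of $\phi$ whose pairwise distances exceed $\gamma=\delta/8$. Some $\psi^*\in\mathcal N$ is within $\gamma$ of $\psi$. If $|\mathcal N|=1$, no copies are needed. Otherwise the query learner identifies the members of $\mathcal N$, and Lemma 11 gives
$$\delta Q=\Omega(1),\qquad\log|\mathcal N|=O(\delta Q\log d).$$

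The trace distance between any two members of $\mathcal N$ is attained by a rank-one projector. Estimate all these projectors to error $\gamma$, and return the member of $\mathcal N$ with the smallest maximum deviation from the estimates.

The deviation of $\psi^*$ is at most $2\gamma$. So the output is within trace distance $4\gamma$ of $\psi^*$, and within Bures distance $(4\sqrt2+1)\gamma\le\delta$ of $\psi$. By Lemma 2(1), this takes $O(Q\log d\,\log(1/\eta)/\delta)$ copies for failure probability $\eta$.

Repeat at dyadic scales, from the trivial estimate down to a target $\delta_0\ge16\varepsilon$. Only scales with $\delta Q=\Omega(1)$ use copies. Give the $j$-th finest of these failure probability $2^{-j}/3$. Summing,
$$S_{\mathcal C}(\delta_0)=O\big(Q\log d\cdot\min\{1/\delta_0,\,Q\}\big).$$
This bounds both terms in the definition of $R_{\mathcal C}(16\varepsilon)$. ∎

### 6.3 Lower bound on replication

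**Theorem 13.** *Preparing $n$ copies of an arbitrary state of rank at most $r\le d$, with error $1/3$, requires $\Omega(\min\{n,\sqrt{drn}\})$ queries.*

*Proof.* We use a packing similar to those of [HHJ+17]. Let $s=\min\{r,\lfloor d/2\rfloor\}$. For a fixed $(d-s)\times s$ isometry $X_0$ and a Haar-random one $X$, concentration on the unitary group gives
$$\Pr[\operatorname{Re}\operatorname{Tr}X_0^\dagger X\ge s/2]\le e^{-\Omega(ds)}.$$
Choosing greedily, we find $M\ge2$ isometries with $\log M=\Theta(ds)$ and $\|X-X'\|_2^2\ge s$ for each pair. Hence also $\|X-X'\|_1\ge s/2$.

For $\theta\le1/2$, set
$$A_X=\frac1{\sqrt s}\begin{pmatrix}\sqrt{1-\theta^2}\,I_s\\ \theta X\end{pmatrix}.$$
These vectors lie within $2\theta$ of a common unit vector. The off-diagonal blocks show that the states $A_XA_X^\dagger$ have pairwise trace distances at least $\theta/3$. By Lemma 11, identifying $X$ requires $\Omega(dr/\theta)$ queries. In particular, trace-norm tomography requires $\Omega(dr/\varepsilon)$ queries for small $\varepsilon$.

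By Lemma 2(2), $n$ copies identify $X$ when $\theta=C\sqrt{dr/n}$, for a constant $C$. This proves the theorem for $n\ge4C^2dr$.

For smaller $n$, decrease $r$ and then $d$ until $n/(8C^2)\le dr\le n/(4C^2)$. This is possible unless $n=O(1)$, in which case the claim is trivial. ∎

### 6.4 Lower bound on the rank dependence

Lemma 11 cannot give a strong bound for a small class. We instead show that the unknown purification itself hides the state.

**Theorem 14.** *For every sufficiently large power of two $r$, there is a class $\mathcal C$ of $r$-dimensional states such that $S_{\mathcal C}(\gamma)=O(\log^2r/\gamma^2)$ for all $\gamma\in(0,1]$, and*
$$Q_{\mathcal C}(\varepsilon)=\Omega\Big(\frac r{\varepsilon\sqrt{\log r}}\Big)\qquad\text{for }\varepsilon=\frac1{10r^2}.$$

*Proof.* Put $\delta=r^{-2}$ and $q=10\log_2r$. Let $P_0=I,P_1,\dots,P_{r^2-1}$ be the Pauli matrices, and let $H_g=\frac1r\sum_{a\ge1}g_aP_a$.

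*Step 1: the class.* Draw a set $\mathcal G$ of $r^{Cq}$ independent standard real Gaussian vectors, for a large constant $C$. With positive probability:

- $\|H_g\|\le3$ for all $g\in\mathcal G$, and $\|g-g'\|_2\ge r/2$ for all distinct $g,g'\in\mathcal G$. Each of these conditions fails with probability $e^{-\Omega(r)}$.
- Every monomial of degree $2$ or $2q$ has average over $\mathcal G$ within $r^{-4q}$ of its Gaussian expectation. This follows from Chebyshev's inequality and a union bound.

Let $\mathcal C$ consist of the states $\rho_g\propto e^{2\delta H_g}$. They lie within Bures distance $O(\delta)$ of $I/r$. Moreover,
$$(1-o(1))\,\delta/\sqrt r\le\|\rho_g-\rho_{g'}\|_2\le3\,d_B(\rho_g,\rho_{g'})/\sqrt r,$$
so their pairwise distances are at least $\delta/4$. Lemma 2(2) now gives the sample bound. Also, learning to error $\varepsilon$ identifies $g$.

Consider an algorithm making $T=\lfloor cr/(\delta\sqrt q)\rfloor$ queries, for a small constant $c$. Note that $r^2\le T\le r^3$.

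For a Haar-random $W\in U(r)$, let $\psi=|W\rangle/\sqrt r$. The oracle for $\rho_g$ prepares $e^{\delta H_g}\psi$, normalized. We compare it with the oracle $U_\psi$, which does not depend on $g$.

Let $v_t$ be the algorithm's state after $t$ queries to $U_\psi$, viewed as a vector-valued function in $L^2(U(r))$. It is a polynomial in $W$ and $\overline W$. We view $\psi$ as a multiplication operator, which is an isometry.

Define the Hermitian operators
$$(Y_af)(W)=-i\tfrac{d}{d\theta}f(e^{i\theta P_a}W)\big|_{\theta=0},\qquad\Delta=\frac1r\sum_{a\ge0}Y_a^2,\qquad Y_g=\frac1r\sum_{a\ge1}g_aY_a.$$
The product rule gives $Y_a\psi=\psi Y_a+P_a\psi$.

*Step 2: the state varies slowly with $W$.* The operator $\Delta$ is the quadratic Casimir. On the Peter–Weyl block of highest weight $\lambda$, it equals $\|\lambda+\varrho\|_2^2-\|\varrho\|_2^2$, where $\varrho_i=(r+1-2i)/2$. Therefore $h=\sqrt{\Delta+r^3}$ is $1$-Lipschitz in $\lambda$. Multiplication by $\psi$ shifts $\lambda$ by a unit vector, so it changes $h$ by at most $1$.

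On average it changes $h$ much less. We have
$$\Delta\psi-\psi\Delta=\frac2r\sum_{a\ge0}P_a\psi Y_a+r\psi,$$
and the vectors $P_a\psi$ are orthonormal for every $W$. Thus a unit vector $f$ in a block with $\Delta=z$ satisfies
$$\|(h\psi-\psi h)f\|\le\frac{\|(\Delta\psi-\psi\Delta)f\|}{\sqrt{z+r^3}}\le\frac{2\sqrt{z/r}+r}{\sqrt{z+r^3}}\le\sqrt{5/r}.$$

Since $|e^x-1|\le2|x|$ on $[-1,1]$, the operators $E_\pm=e^{\pm h}\psi e^{\mp h}-\psi$ have norm at most $2\sqrt{5/r}$ on each block. Now $E_\pm^\dagger E_\pm$ commutes with left and right translations, under which the blocks are irreducible and inequivalent. By Schur's lemma, the same norm bound holds on the whole space.

It follows that $\|e^hU_\psi e^{-h}\|\le1+O(r^{-1/2})$. The algorithm's other operations commute with $h$, so
$$\|e^hv_t\|\le\exp\big(r^{3/2}+O(T/\sqrt r)\big).$$
Consequently, for some $s=O(T/r)$, each $v_t$ is within $e^{-r}$ of its projection $v_t'$ onto the spectral subspace $\{\Delta\le rs^2\}$.

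*Step 3: tails in a random direction.* That subspace is invariant under every $Y_a$. On it, the column operator $(Y_a/r)_{a\ge1}$ has norm at most $s$.

For Gaussian $g$, Wick's formula writes $\mathbb E\,Y_g^{2k}$ as a sum over at most $(2k)^k$ pairings. As in [Buc01], each pairing is a product of $k$ such columns and $k$ of their adjoints, tensored with identities. So each has norm at most $s^{2k}$. For $k\in\{1,q\}$, averaging over $\mathcal G$ instead adds at most $r^{4k}r^{-4q}s^{2k}\le s^{2k}$.

Writing $\mathbb E_g$ for the average over $\mathcal G$, we conclude that
$$\mathbb E_g\|Y_g^kv'_t\|^2\le2(2k)^ks^{2k}\qquad(k=1,q).$$
Let $\Pi=\mathbf 1(|Y_g|\le1/\delta)$. For small $c$ we have $\delta s\sqrt{2q}\le1/2$, and therefore
$$\mathbb E_g\|(I-\Pi)v_t\|=O(r^{-10}),\qquad\delta\,\mathbb E_g\|Y_gv'_T\|=O(c).\tag{5}$$

*Step 4: a reweighted hybrid argument.* Let $\Gamma=e^{\delta Y_g}$ and $B=e^{\delta H_g}$. We show that $\Gamma\Pi v_t$ tracks the algorithm's state on input $g$. The two agree initially, since $v_0$ is a constant function. Also, $\Gamma\Pi$ commutes with all operations other than queries.

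Since $H_g$ is traceless, $\|B\psi\|=1+O(\delta^2)$. So the true oracle is within $O(\delta^2)$ of $\widetilde U=I-(e-B\psi)(e-B\psi)^\dagger$.

The product rule gives $\Gamma\psi=B\psi\Gamma$, and its adjoint gives $\psi^\dagger\Gamma=\Gamma\psi^\dagger B$. Hence, for the state $v$ just before a query,
$$\widetilde U\Gamma\Pi v-\Gamma\Pi U_\psi v=\Gamma(U_\psi\Pi-\Pi U_\psi)v+(e-B\psi)\,\Gamma\psi^\dagger(B^2-I)\Pi v.$$

Multiplication by $\psi$ or $\psi^\dagger$ shifts the spectrum of $Y_g$ by at most $3$. So every $\Gamma$ here acts where $|Y_g|\le1/\delta+6$, and has norm $O(1)$ there. Using $B^2-I=2\delta H_g+O(\delta^2)$, one query contributes an error
$$O\big(\|(I-\Pi)v\|+\|(I-\Pi)U_\psi v\|+\delta\|\psi^\dagger H_gv\|+\delta^2\big).$$

Bessel's inequality and the second moments of $\mathcal G$ give $\mathbb E_g\|\psi^\dagger H_gv\|^2\le2/r^2$. The true evolution is unitary, so the errors add. By (5), their average total is
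$$O\big(T(r^{-10}+\delta/r+\delta^2)\big)=O(c).$$

Finally, $|e^x\mathbf 1(|x|\le1)-1|\le2|x|$ for all real $x$, so (5) also gives $\mathbb E_g\|\Gamma\Pi v_T-v_T\|=O(c)$.

On average, the final state on input $g$ is thus within $O(c)$ of $v_T$, which is independent of $g$. The algorithm identifies $g$ with average probability at most $1/|\mathcal G|+O(c)<2/3$. ∎

## 7 Open problems

**The joint dependence on $K$ and $r$.** Theorems 13 and 14 show that the terms $K/\varepsilon$ and $r/\varepsilon$ are both necessary, up to logarithms. They do not show that Theorem 9 is tight when $K$ and $r$ are both large. We conjecture that the worst case is $\widetilde\Theta(\min\{K/\varepsilon^2,(K+r\sqrt K)/\varepsilon\})$. The upper bound would follow if the term $n\delta\sqrt r$ in Theorem 8 could be replaced by $n\,d_B(\rho,\sigma)$.

**Time complexity for mixed states.** Theorem 8 bounds only the number of queries, and its algorithm uses many registers. Can its gate count and memory be made nearly linear in the size of its input and output?

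**Guides in trace norm.** Theorem 9 needs a learner in Bures distance. Does a similar conversion exist for mixed-state learners that only guarantee small trace distance?
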